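# Repeated Network Games with Several Liars at Each Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players on a network observe their neighbors' actions and can broadcast costless messages to any subset of their neighbors. At each stage up to $k$ players lie, each using her own information, and the liars may change from stage to stage. We ask when all players can learn all actions, with a bounded lag and an arbitrarily small probability of error. Benso (2025) conjectured that the right condition is $2k$-connectivity.

If message lengths can be capped by a timetable fixed in advance, we prove that a non-complete network has this property if and only if it is $(k+1)$-connected and has minimum degree at least $2k$. If talk is unrestricted, the conjecture fails for every $k$: the least connectivity that guarantees the property is $2k+1$. For unrestricted talk and $k=1$ we give an exact characterization. For full-dimensional games, the positive results yield a folk theorem in $\varepsilon$-optimal strategies that withstands $k$ lies at every stage.

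**Keywords:** Folk theorem, Local monitoring, Networks, Reliable communication, Mobile adversary.

**JEL Codes:** C72, C73, D82, D85

## Introduction

When monitoring is local, a player learns about distant deviations only through the reports of others, and those reports may be false. Most of the literature assumes that they come from a fixed set of players. A harder requirement is that information should get through when different players lie at different stages. Then everyone may lie at some point, and no path of the network can be trusted.

Laclau, Renou and Venel [12] introduced this requirement into sender–receiver games, with one liar per stage. Benso [2] brought it to repeated games on 2-connected networks. He conjectured that $k$ deviations per stage call for $2k$-connectivity, and asked whether a better protocol could manage with less. We answer both questions. The answers depend on how much the players are able to say.

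Suppose first that a timetable specifies in advance who can speak to whom at each date, and at what length. Our main result is that a non-complete network can then reproduce perfect monitoring, with a lag and an arbitrarily small error, exactly when it is $(k+1)$-connected and every player has at least $2k$ neighbors. Both conditions are necessary already against $k$ fixed liars. Letting the liars move therefore requires no additional links.

Suppose instead that talk is free, as in [2], where every channel carries a real number at every stage. Then a liar can pass all she knows to the neighbor who will lie next. For every $k$ we exhibit a $2k$-connected network on which this defeats every protocol. The case $k=1$ shows that the reliability claim in [2] needs a further assumption, and we find the exact one: no two neighbors may form a separating set.

Our protocol has three ingredients. First, relays repeat everything they hear. Two conflicting explanations of what a receiver sees must then blame the same relays over a long interval, so that lies can be counted as if the liars did not move. Second, a witness certifies what she saw with a function of long keys from two different paths, which no relay can compute. Third, message lengths are nested so that a witness has room to release such a certificate only at a designated stage. All witnesses share that stage, so at most $k$ of them can misuse it.

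**Related literature.** Ben-Porath and Kahneman [1] prove a folk theorem with local monitoring and public announcements. Renault and Tomala [15] and Wolitzky [17] show the role of 2-connectivity when information must travel through the network.

Against $k$ fixed faults, reliable transmission by private messages needs $2k+1$ disjoint paths [4]. Franklin and Wright [8] show that $k+1$ broadcast lines suffice if a small error is allowed; see also [16]. We take from them the idea of keys that a relay broadcasts in both directions, and our count of lies adapts theirs. The degree condition $2k$ also appears in Khan, Naqvi and Vaidya [11], who study consensus with fixed faults.

Moving faults go back to Ostrovsky and Yung [14]; see [5] for agreement on incomplete networks. In that literature a central adversary controls the faulty nodes. Here, as in [12] and [2], a liar knows only her own history. These two papers are the closest to ours, and both treat $k=1$.

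Our passwords follow Lamport's one-time signatures [13]. Our certificates draw on two-source non-malleable extractors [3] and on the idea of keys too long to be leaked [6]. The properties we need are proved here.

Section 1 sets out the model and Section 2 states the results. Section 3 describes the protocol, and Section 4 gives the lemmas, whose proofs are in the appendices. Section 5 proves the theorems. We close with open problems.

## 1. The model

The data are:

- a set of players $N=\{1,\dots,n\}$ and an undirected graph $G$ on $N$, where $\mathcal N_i$ is the set of neighbors of $i$;
- finite action sets $A_i$ with $|A_i|\ge2$, and payoff functions $u_i:\prod_jA_j\to\mathbb R$;
- a message set $\mathcal M^t_{i,X}$ for each stage $t\geq 1$, player $i$ and nonempty $X\subseteq\mathcal N_i$.

We call the pair $(i,X)$ a *channel*. At each stage, every player chooses an action and one message on each of her channels. The action of $i$ is then observed by $\mathcal N_i$, and her message on $(i,X)$ by all members of $X$. Recall is perfect. Action strategies and communication strategies are Borel maps from private histories to distributions over actions and over messages.

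We consider two regimes.

- Under a *timetable*, the sets $\mathcal M^t_{i,X}$ are finite and are chosen together with the protocol. They may depend on the date but not on the history. A channel is closed when its message set is a singleton.
- Under *free talk*, every message set is $[0,1]$. The message sets of [2] are Borel isomorphic to these.

A *protocol* is a profile $\varphi$ of communication strategies, together with rules by which each player guesses past action profiles from her own history. Throughout, $k\ge1$.

**Definition 1.** A *$k$-disturbance* consists of communication strategies $(\psi_i)_{i\in N}$ and a rule that selects, at each stage $t$, a set $D_t$ of at most $k$ players as a function of the entire past. Members of $D_t$ *lie* at $t$, meaning that they use $\psi_i$. The others are *honest* at $t$ and use $\varphi_i$.

We allow the $\psi_i$ to depend on a common random variable drawn before play. This gives the liars no extra power, because one can condition on its value.

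**Definition 2.** A protocol has *lag $L$ and error $\varepsilon$* if, for all action strategies and every $k$-disturbance, the following holds with probability at least $1-\varepsilon$: for every $t$, every player correctly guesses the action profile $a^t$ before stage $t+L$. The graph is *$k$-transparent* in a regime if there is an $L$ such that protocols with lag $L$ and error $\varepsilon$ exist for all $\varepsilon>0$.

The error covers the whole infinite play, and players who have lied must also guess correctly. Complete graphs are trivially $k$-transparent.

**Remark.** Payoffs are not observed. If players observe their own payoffs, the positive results hold with the same proofs. The negative results then hold for games in which the player called $s$ in their proofs affects no payoff but her own.

## 2. The main result

A set $Z\subset N$ is *separating* if $G-Z$ is disconnected. A non-complete graph is *$c$-connected* if every separating set has at least $c$ members. By Menger's theorem, two non-adjacent players are joined by $c$ internally disjoint paths if and only if no set of fewer than $c$ other players separates them.

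**Theorem 1.** *Let $G$ be non-complete. If $G$ is $(k+1)$-connected and has minimum degree at least $2k$, then it is $k$-transparent under timetables, with lag $O(k^2n^6)$. Otherwise no protocol has error below $1/2$, whatever the lag and the message sets, even if the set of liars never changes.*

**Theorem 2.** *Under free talk:*

1. *A non-complete $2k$-connected graph is $k$-transparent if none of its separating sets of size $2k$ contains two neighbors. In particular, every $(2k+1)$-connected graph is $k$-transparent.*
2. *For every $k$ there is a $2k$-connected graph with $5k$ vertices on which no protocol has error below $1/2$.*
3. *A non-complete graph is $1$-transparent if and only if it is 2-connected and no two neighbors form a separating set.*

In the sender–receiver problem of [12], the message sets need not depend on the date.

**Theorem 3.** *Let $w$ and $r$ be non-adjacent, and let $w$ know a value in a finite set $\Theta$ with $|\Theta|\geq 2$. Suppose that only players other than $w$ and $r$ may lie, at most $k$ at each stage. The following are equivalent.*

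1. *There are $k+1$ internally disjoint paths from $w$ to $r$.*
2. *For every $\varepsilon>0$ there are finite message sets, the same at all stages, and a finite protocol by which $r$ learns the value with probability at least $1-\varepsilon$.*

Finally, let $V^*$ be the set of feasible payoffs that give each player strictly more than her independent minmax.

**Corollary 1.** *Suppose that $G$ is $k$-transparent in one of the regimes and that $V^*$ has nonempty interior. For each $v\in V^*$ there is $\bar\delta<1$ such that, for every discount factor $\delta\in(\bar\delta,1)$ and every $\varepsilon>0$, some protocol in that regime and some action strategies $\sigma$ have the following properties.*

1. *Under every $k$-disturbance, $\sigma$ gives each player $i$ a normalized discounted payoff within $\varepsilon$ of $v_i$.*
2. *Fix a player $i$ and a stage $t$. Consider two plays generated by the same arbitrary action strategies and $k$-disturbance before $t$, and with arbitrary $k$-disturbances from $t$ on. From $t$ on, everyone follows $\sigma$ in the first play, and everyone but $i$ does in the second. Then $\mathbb E\big[(1-\delta)\sum_{\tau\ge t}\delta^{\tau-t}u_i(a^\tau)\big]$ is at most $\varepsilon$ higher in the second play than in the first.*

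Note that $\bar\delta$ does not depend on $\varepsilon$.

## 3. The communication protocol

We describe how to convey a single value $\theta$ from a finite set $\Theta$. The value is known to $m$ *witnesses*, labeled $1,\dots,m$, and must reach a *receiver* $r$ who is not a witness. The receiver's channels are closed throughout.

A witness $w$ is *remote* if she is not adjacent to $r$. For each remote witness, fix $k+1$ internally disjoint paths to $r$. Their interiors are her *lines*. For $v$ on a line, $v^-$ is the next player toward $w$ and $v^+$ is the next player toward $r$. Lines of different witnesses may intersect, and may pass through other witnesses.

Let $Q=2m+1$ and let $\nu$ be a large integer. Define key lengths $\kappa_{j,w}$ and certificate lengths $\lambda_{j,w}$, for $j\le Q$ and $w\le m$, by requiring each term of the following list to be $\nu$ times the previous one:
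$$
\nu,\quad \kappa_{Q,m},\dots,\kappa_{Q,1},\ \lambda_{Q,1},\dots,\lambda_{Q,m},\quad \kappa_{Q-1,m},\dots,\kappa_{Q-1,1},\ \lambda_{Q-1,1},\dots,\lambda_{Q-1,m},\quad\dots,\quad\lambda_{1,m}.
$$
For all $\rho<j\le Q$, $w\le m$ and $\theta\in\Theta$, fix a publicly known function
$$
H^{\rho,j,w}_\theta:\{0,1\}^{\kappa_{\rho,w}}\times\{0,1\}^{\kappa_{\rho,w}}\times\{0,1\}^{\kappa_{j,w}}\to\{0,1\}^{\lambda_{j,w}}.
$$
These functions are chosen in Lemma 2. In estimates involving $\nu$, constants may depend on $G$, $k$, $\Theta$ and the action sets.

The protocol starts with the *sessions* $(1,1),(1,2),\dots,(Q,m)$ in lexicographic order. Then, for $j=Q,Q-1,\dots,1$ in turn, it holds *signing stage* $j$ followed by the *deliveries* $(j,1),\dots,(j,m)$. Session $(j,w)$ and delivery $(j,w)$ are skipped if $w$ is not remote.

Only the channels mentioned below are open. Each message has a fixed format, and the timetable allows exactly the messages of that format. A lie therefore has the same fields as an honest message. Messages quote earlier messages, and a player *receives* an item if it appears, at any depth of quotation, in a message sent to her.

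### *Phase I: sessions*

Session $(j,w)$ lasts $8n^4$ stages. A *card* is a pair $(x,\pi)$, made of a *key* $x\in\{0,1\}^{\kappa_{j,w}}$ and a table of *passwords* $\pi:\Theta\to\{0,1\}^\nu$. At each stage:

- Each player $v$ on a line of $w$ draws a fresh uniform card. She broadcasts it to $\{v^-,v^+\}$, with all the messages she received at earlier stages of the session.
- The witness $w$ broadcasts $\theta$ to $\mathcal N_w$. In the same message she *announces* the password $\pi(\theta)$ of every card she received at earlier stages of the session.

We reserve the word *drawn* for the fresh card of a player who is honest at that stage, and for its key.

### *Phase II: signing*

At signing stage $j$, all witnesses broadcast $\theta$ to their neighbors. Each remote witness $w$ adds the *certificates* $H^{\rho,j,w}_\theta(x,y,z)$ for all $\rho<j$, all keys $x,y$ she received in session $(\rho,w)$, and all keys $z$ she received in session $(j,w)$.

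### *Phase III: delivery*

Delivery $(j,w)$ lasts $n^2$ stages. At each stage, each player $v$ on a line of $w$ broadcasts to $\{v^-,v^+\}$. If $v^-=w$, she repeats the message that $w$ sent at signing stage $j$. Otherwise she repeats all the messages that $v^-$ sent at earlier stages of this delivery.

Every message has $O(1)$ fields. The order of the lengths thus gives two facts.

- **(L1)** For $\rho<j$, the messages sent after session $(\rho,w)$ and up to the end of delivery $(j,w)$ have total length $O(\kappa_{\rho,w}/\nu)$.
- **(L2)** Apart from signing stage $j$, the messages sent by $w$ from the start of session $(j,w)$ to the end of delivery $(j,w)$ have total length $O(\lambda_{j,w}/\nu)$.

### *The decoding rule*

A *record* specifies a value $\theta$, sets $D_t$ of size at most $k$, and all messages, in such a way that honest players send messages that the protocol permits. Its *view* is the list of messages sent to $r$. A record contains a *forgery* if one of the following occurs for some $\theta'\ne\theta$.

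- **(F1)** In a session of $w$, a card $(x,\pi)$ is drawn on a line $\ell$ at stage $t$. The witness $w$ and all members of $\ell$ are honest from $t$ through a later stage $t'$ of the session. At $t'$, the receiver gets $\pi(\theta')$ as an announced password from another line.
- **(F2)** Keys $x,y$ are drawn on different lines in session $(\rho,w)$, and a key $z$ is drawn in session $(j,w)$, where $\rho<j$. The witness $w$ is honest at signing stage $j$. The receiver gets the certificate $H^{\rho,j,w}_{\theta'}(x,y,z)$ in delivery $(j,w)$.

The receiver looks for a record without forgery whose view is the one she observed, and outputs its value. If there is none, her output is arbitrary.

## 4. Properties

The first lemma says that the receiver can be misled only by a forgery. The second says that forgeries are rare.

**Lemma 1.** *Consider two records with different values and the same view. Suppose that at each signing stage some witness is honest in both. Then one of the records contains a forgery.*

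*Proof.* See Appendix A. ∎

**Lemma 2.** *The functions $H^{\rho,j,w}_\theta$ can be chosen so that a forgery has probability $O(1/\nu)$, uniformly over the value, the history before the protocol, the action strategies and the $k$-disturbance.*

*Proof.* See Appendix B. ∎

**Proposition 1.** *With $m=2k+1$ witnesses, the receiver outputs $\theta$ with probability $1-O(1/\nu)$. The protocol lasts $O(k^2n^4)$ stages, independently of $\Theta$ and $\nu$.*

*Proof.* Two records have at most $2k$ liars between them at each stage, so some witness is honest in both. By Lemma 1, the output is correct whenever the true record has no forgery. Lemma 2 bounds the probability of the contrary. There are at most $Qm$ sessions, $Qm$ deliveries and $Q$ signing stages. ∎

The next lemma describes what goes wrong under free talk.

**Lemma 3.** *Let $N$ be partitioned into nonempty sets $U,Z_0,Z_1,V$ such that:*

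- *no edge joins $U$ to $V$;*
- *$|Z_0|,|Z_1|\le k$, and $Z_0\cup Z_1$ induces the complete bipartite graph with these two sides;*
- *no member of $U$ has two neighbors in $Z_0$ or two neighbors in $Z_1$.*

*Then no protocol under free talk has error below $1/2$.*

*Proof.* See Appendix C. ∎

**Example 1.** Take two cliques of size $2k+1$ that share $k+1$ vertices. This graph satisfies the conditions of Theorem 1. For $k\ge2$ it is not $2k$-connected.

**Example 2.** Take a complete tripartite graph with parts $Z_0,Z_1,V$ of size $k$. Add a clique $U$ of size $2k$, joined to $Z_0\cup Z_1$ by a perfect matching. Lemma 3 applies to this graph.

The graph is $2k$-connected. After deleting at most $2k-1$ vertices, the rest of the tripartite graph meets two parts and so is connected. The rest of $U$ is a clique, and some matching edge survives. For $k=1$, the graph is a five-cycle with one chord.

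## 5. Proof of the main result

*Proof of Theorem 1.* Suppose that the two conditions hold. Divide time into blocks of $B=O(k^2n^6)$ stages. In block $b+1$, run the protocol once for each ordered pair $(s,r)$ of distinct non-adjacent players, one pair after another. The value is the sequence of actions of $s$ in block $b$. The witnesses are $s$ and $2k$ of her neighbors, and their lines exist by Menger's theorem.

The duration in Proposition 1 does not depend on $\Theta=A_s^B$, so $B$ can be fixed first. We then choose $\nu$ so large that block $b+1$ produces a wrong output with probability at most $\varepsilon2^{-b}$. The resulting protocol has lag $2B$ and error $\varepsilon$.

For the converse, we choose non-adjacent players $s,r$ and two deterministic sequences of action profiles, numbered $0$ and $1$, that differ only in the first action of $s$. It suffices to find disturbances under which the history of $r$ has the same law for both sequences.

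If $G$ has a separating set of size at most $k$, take $s$ and $r$ in different components. Let the members of the separating set always send fixed messages. The law of the history of $r$ then does not depend on the sequence.

Now suppose that some player has degree at most $2k-1$. Then some such player $s$ has a non-neighbor $r$. Indeed, if a player of such degree is adjacent to everyone, then $n\le2k$ and all players have such degree. Split $\{s\}\cup\mathcal N_s$ into sets $W_0,W_1$ of size at most $k$. Let the members of $W_a$ follow the protocol as though sequence $a$ were being played. When the true sequence is $a$, this is a disturbance with the fixed set of liars $W_{1-a}$. The messages have the same law in both cases, and $r$ observes the same actions. ∎

*Proof of Theorem 3.* Without $k+1$ disjoint paths, at most $k$ players separate $w$ from $r$, and they can send fixed messages forever.

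With $k+1$ such paths, use the protocol with $w$ as the only witness. In the decoding rule, consider only records in which $w$ never lies, so that Lemma 1 applies. The protocol uses only the channel $(w,\mathcal N_w)$ and the channels $(v,\{v^-,v^+\})$. Keep each of these open at all stages with its largest length, and close all others. Honest players pad their messages and ignore the padding they receive.

Liars may now use the padding, but it reaches only their own line, $w$ and $r$. The last two ignore it. The proof of Lemma 2 allows arbitrary communication inside each line, so its bound still holds. ∎

*Proof of Theorem 2.* Part 2 follows from Example 2 and Lemma 3. In part 3, sufficiency follows from part 1. Necessity follows from Theorem 1 and from Lemma 3 with $Z_0,Z_1$ singletons.

For part 1, by the block construction above, it suffices to convey a value $\theta$ known to $W=\{s\}\cup\mathcal N_s$ to a player $r\notin W$. Two procedures run side by side.

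- The protocol of Section 3, with $s$ as the only witness, is repeated $2n$ times. Its lines exist because $2k\geq k+1$.
- At every stage, every player other than $r$ broadcasts *gossip* to all her neighbors. It consists of all the gossip she has received earlier, together with $\theta$ if she is in $W$.

Honest players encode and read these messages by fixed Borel maps, send constants on the other channels, and ignore everything else. Records and views now include the gossip, whose length does not depend on $\nu$.

Call a repetition *quiet* if the set of players who lie at some stage of it contains neither $s$, nor $r$, nor two neighbors. Call a record *sound* if no quiet repetition contains a forgery. In a quiet repetition, the liars hear only from players who are honest throughout it. Once the gossip is fixed, they therefore have only the means of communication of Section 3. The gossip has $O(1)$ possible realizations, and can be fixed in the same way as the actions are in Appendix B. By Lemma 2, the true record is sound with probability $1-O(1/\nu)$. It remains to show that two sound records with the same view have the same value.

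Suppose not. Let $Y_t$ consist of $r$ and the players whose gossip is the same in both records up to stage $t$. These sets decrease and contain $\mathcal N_r$. They change at most $n-1$ times, so they equal a fixed set $Y$ over two consecutive repetitions. Consider the second of these repetitions.

Let $Z$ be the set of members of $Y\setminus\{r\}$ who belong to $W$ or have a neighbor outside $Y$. At each stage of the repetition, a member of $Z$ is supposed to send different gossip in the two records, but sends the same. So she lies in at least one record, and $|Z|\le2k$.

On any path from $r$ to $s$, the first interior vertex is in $Y$ and the last is in $W$. Hence the interior meets $Z$, and $Z\setminus\{s\}$ is separating. By $2k$-connectivity, $|Z|=2k$ and $s\notin Z$. The members of $Z$ thus account for all lies in both records during the repetition. By assumption no two of them are neighbors, so the repetition is quiet in both records. By Lemma 1 it contains a forgery in one of them, a contradiction. ∎

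**Remark.** For $k=1$, Example 2 shows that Lemma 1 and Proposition 1 of [2] cannot both hold on all 2-connected graphs. The count in the proof of Lemma 2 there does not allow for keys passed along a chord of the cycle. This concerns the protocol of [2] and does not refute the folk theorem stated there. In [12] the designer chooses the message sets and can close a chord.

*Proof of Corollary 1.* We use the following theorem of Fudenberg and Maskin [10]. If $V^*$ has nonempty interior and realized actions are publicly observed, then each $v\in V^*$ is a subgame perfect equilibrium payoff for all discount factors close enough to one, without public randomization.

Let $L$ be the lag, and let $f$ be such an equilibrium for the discount factor $\delta^L$. As in [7, 9], split the stages into $L$ threads according to their residue modulo $L$. Under $\sigma$, each player follows $f$ separately in each thread, using her guesses of the thread's past profiles. Take a protocol with error $\varepsilon'$.

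Compare each play with an ideal play in which the followers of $\sigma$ use the true past profiles. The two can be coupled to coincide with probability at least $1-\varepsilon'$. In the ideal play, conditionally on the entire past, the followers mix independently as $f$ prescribes, whatever has been said. If all follow $\sigma$, every thread therefore yields $v$. By subgame perfection, no player can raise her continuation payoff in any thread after any history. Both claims follow when $4\varepsilon'\max_{i,a}|u_i(a)|\le\varepsilon$. ∎

## Concluding remarks and open problems

Theorem 1 settles the problem under timetables for every $k$, and Theorem 2 settles it under free talk for $k=1$. For free talk and $k\ge2$, we know the least connectivity that suffices for all graphs, but we do not have a full characterization. It cannot in general be monotone in the edges: the five-cycle is $1$-transparent under free talk and ceases to be so when a chord is added. The intermediate regime, with message sets that can be chosen but may not depend on the date, is also open beyond Theorem 3.

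Our lag is polynomial in $n$, but the messages are extremely long and the functions $H$ come from a counting argument. An explicit protocol with short messages would be valuable. Finally, Corollary 1 gives $\varepsilon$-optimality in expectation. We do not claim that its strategies form an exact perfect Bayesian equilibrium.

## A. Proof of Lemma 1

Number the records $0$ and $1$, with values $\theta_0\ne\theta_1$. Suppose that neither contains a forgery.

**Claim.** *For each session of a witness $w$ there is $a\in\{0,1\}$ with the following property. Two cards drawn in this session in record $a$, on different lines, are received by $w$ during this session in record $1-a$.*

*Step 1: gates.* Say that a player *agrees up to $t$* if she sends the same messages in both records at all stages of the session up to $t$. The last member of each line always agrees, because the views coincide. The *gate* of a line at $t$ is its member closest to $w$ who agrees up to $t$.

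Gates move only toward $r$, and $w$ stops agreeing at most once. The session therefore splits into at most $n$ intervals on each of which the gates and the status of $w$ are constant. Let $I$ be a longest interval with its first stage removed, so that $|I|\ge8n^3-1$. We note:

> (A) If $t\in I$ and $w$ does not agree up to $t$, then each gate lies at $t$ in at least one record.

Indeed, for each gate $v$, the player $v^-$ does not agree up to $t-1$. An honest message of $v$ at $t$ quotes all earlier messages of $v^-$. Yet $v$ sends the same message in both records.

*Step 2: good pairs.* For a line $\ell$ and $a\in\{0,1\}$, call the pair $(\ell,a)$ *good* at $t\in I$ if both of the following hold at $t$:

- the gate of $\ell$ is honest in record $a$;
- all members of $\ell$ strictly between $w$ and the gate are honest in record $1-a$.

Suppose that $(\ell,a)$ is good at stages $t_1<\dots<t_n$. The card that the gate draws at $t_1$ in record $a$ is also broadcast by her in record $1-a$, because she agrees. In that record, the successive players toward $w$ repeat it at $t_2,t_3,\dots$. Hence:

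> (B) In record $1-a$, the witness receives this card by stage $t_n$.

A pair $(\ell,a)$ that is not good at $t$ can be charged to a lie at $t$ on $\ell$. This is either a lie of the gate in record $a$, or a lie of a member closer to $w$ in record $1-a$. Different pairs are charged to different lies. There are $2(k+1)$ pairs, and at most $2k$ lies at $t$ in the two records together. Hence:

> (C) At least two pairs are good at each $t\in I$. If exactly two are, then every lie at $t$ in either record is charged.

*Step 3: proof of the claim.* Call a pair *frequent* if it is good at $n$ or more stages of $I$. If two frequent pairs have the same $a$, the claim follows from (B). Suppose that this is not the case.

Fewer than $2n^2$ stages of $I$ have a good pair that is not frequent. Removing them leaves at least $6n^3$ stages in at most $2n^2$ intervals. One of these intervals, $J$, has at least $3n$ stages. By (C), the same two pairs $(\ell_0,0)$ and $(\ell_1,1)$ are good throughout $J$, no others are, and every lie in $J$ is charged.

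In particular, $w$ is honest in both records throughout $J$. She states $\theta_0$ in one and $\theta_1$ in the other, so (A) applies. The gate of $\ell_0$ is honest in record $0$ and must therefore lie in record $1$. Thus $\ell_0\ne\ell_1$. At each stage only one lie on $\ell_0$ is charged, so this is the only lie on $\ell_0$. It follows that all of $\ell_0$ is honest in record $0$ throughout $J$. Likewise, all of $\ell_1$ is honest in record $1$ throughout $J$.

Let $(x,\pi)$ be the card drawn by the gate of $\ell_0$ in record $0$ at the first stage of $J$. In record $1$ it reaches $w$ within $n$ stages, by (B). She then announces $\pi(\theta_1)$, and $\ell_1$ carries the announcement to $r$ before $J$ ends. The views coincide, so $r$ receives it from $\ell_1$ in record $0$ too. This is a forgery (F1) in record $0$, a contradiction. The claim is proved.

*Step 4: certificates.* For each $j\le Q$, choose a witness $w_j$ who is honest in both records at signing stage $j$. She is remote, since otherwise $r$ would hear different values from her. Let $a_j$ be given by the claim for session $(j,w_j)$. As $Q>2m$, there are $\rho<j$ with $w_\rho=w_j=w$ and $a_\rho=a_j=a$.

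The claim provides keys $x,y$ drawn on different lines in session $(\rho,w)$ of record $a$, and a key $z$ drawn in session $(j,w)$ of record $a$. In record $1-a$, the witness $w$ receives all three in the respective sessions. So she broadcasts $H^{\rho,j,w}_{\theta_{1-a}}(x,y,z)$ at signing stage $j$ of that record.

At every stage of delivery $(j,w)$ in record $1-a$, one of the $k+1$ lines has no liar. As $k+1\le n$, some line has no liar at $n$ or more stages. That line carries the certificate to $r$. The receiver then gets it in record $a$ too, which is a forgery (F2). This contradiction proves the lemma. ∎

## B. Proof of Lemma 2

Condition on the value $\theta$, on the history before the protocol, and on all randomness used by the liars. Assign in advance an independent uniform card to each player at each stage, to be used only if she is honest and has to draw one.

The sequence of liar sets and action profiles during the protocol has $O(1)$ possible realizations. The actual play coincides with the play obtained by fixing its own realization in advance and using the same cards. By a union bound, we may therefore treat this sequence as fixed. For the same reason, we may fix $\theta'$ and the players and stages involved in the forgery.

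*Forgeries (F1).* Change $\pi(\theta')$ and keep all other randomness fixed. Up to stage $t'$, this changes only the copies of that entry in messages on $\ell$. Indeed, the members of $\ell$ merely copy it, $w$ announces only entries indexed by $\theta$, and $r$ is silent. The messages on the other lines up to $t'$ are thus independent of $\pi(\theta')$. They contain $O(1)$ passwords, so the forgery has probability $O(2^{-\nu})$.

*Forgeries (F2).* Condition on all randomness except the independent uniform keys $x,y,z$. Write
$$
\kappa=\kappa_{\rho,w},\qquad\lambda=\lambda_{j,w},\qquad P=2^{\kappa_{j,w}},\qquad H'=H^{\rho,j,w}_{\theta'}.
$$
Note that $P\ge2^{\nu^2}$, $\lambda\ge\nu^2$ and $\kappa_{j,w}\le\kappa/\nu$.

*Step 1: describing an attack.* Consider the period from the start of session $(\rho,w)$ to the end of delivery $(j,w)$. Let $\mathsf A$ be the line on which $x$ is drawn. Let $\mathsf B$ be the set of all other players except $w$ and $r$.

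In session $(\rho,w)$, each of these two groups hears from outside only the $O(\nu)$ bits sent by $w$. By (L1), each hears $O(\kappa/\nu)$ bits from outside over the whole period. The messages of $\mathsf A$ at each stage are a function of $x$, $z$ and the bits it has heard from outside so far. The same holds for $\mathsf B$ with $y$ in place of $x$.

A *scheme* consists of arbitrary functions of this form for both groups, together with an arbitrary list of the protocol messages received by $w$ before the period. All messages have length polynomial in $\nu$. For large $\nu$, the number of schemes is therefore at most
$$
2^{\mathrm{poly}(\nu)\,2^{\kappa+O(\kappa/\nu)}}\le2^{2^{3\kappa/2}}.\tag{1}
$$

The witness may know both $x$ and $y$, so we treat her messages separately. Let $\alpha$ be the string of her messages in the period up to and including the stage at which $z$ is drawn. Its length $|\alpha|$ is polynomial in $\nu$, and in the actual play it depends only on $(x,y)$. Let $\beta$ be the string of her later messages in the period, except at signing stage $j$. By (L2), its length is $O(\lambda/\nu)$.

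Given a scheme and any $(x,y,z,\alpha,\beta)$, we can simulate the period stage by stage. The scheme gives the messages of the two groups. The messages of $w$ are read from $\alpha$ and $\beta$, except at signing stage $j$, where they are computed honestly for the value $\theta$.

Let $F(x,y,z,\alpha)$ be the set of certificates that $r$ receives in delivery $(j,w)$ of this simulation for at least one $\beta$. For large $\nu$,
$$
|F(x,y,z,\alpha)|\le O(1)\cdot 2^{O(\lambda/\nu)}\le2^{\lambda/2}.\tag{2}
$$
For a fixed scheme, $F$ does not depend on $H'$.

*Step 2: choosing the functions.* Choose all values of all the functions $H$ independently and uniformly. Fix a scheme and condition on the functions other than $H'$. Call $(x,y)$ *weak* if there is an $\alpha$ such that $H'(x,y,z)\in F(x,y,z,\alpha)$ for at least $P/\nu$ values of $z$. By (2), and a union bound over $\alpha$ and over sets of values of $z$,
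$$
\mathbb P\big((x,y)\text{ is weak}\big)\le2^{|\alpha|}\,2^P\,2^{-\lambda P/(2\nu)}\le2^{-P}
$$
for large $\nu$.

These events are independent across the $K=2^{2\kappa}$ pairs $(x,y)$, because they involve disjoint sets of values of $H'$. The probability that at least $K/\nu$ pairs are weak is thus at most $2^K2^{-PK/\nu}\le2^{-K}$. By (1), the probability that this happens for some scheme tends to zero as $\nu\to\infty$.

There are $O(1)$ choices of $\theta,\theta',\rho,j,w$, of the line $\mathsf A$ and of the stage of $z$. For large $\nu$ we can therefore fix the functions $H$ so that, for all these choices and all schemes, fewer than $K/\nu$ pairs are weak.

*Step 3: conclusion.* After our conditioning, every disturbance gives rise to a scheme, even if it is designed with full knowledge of the functions $H$. A forgery requires
$$
H'(x,y,z)\in F\big(x,y,z,\alpha(x,y)\big).
$$
The pair $(x,y)$ is weak with probability at most $1/\nu$. If it is not weak, this inclusion holds with probability at most $1/\nu$ over $z$. So the forgery has probability at most $2/\nu$. ∎

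## C. Proof of Lemma 3

Fix a protocol $\varphi$, players $s\in U$ and $r\in V$, and put $Z=Z_0\cup Z_1$. Take two deterministic sequences of action profiles, numbered $0$ and $1$, that differ only in the first action of $s$.

*Step 1: two worlds with the same receiver.* Take two copies $v^0,v^1$ of each $v\in U\cup Z$, and a single copy of each member of $V$. *World $a$* consists of $V$ and the copies $v^a$, with action sequence $a$. The members of $V$ and the copies of members of $U$ follow $\varphi$.

At stage $1$, both copies of each $z\in Z$ send the same messages, drawn according to $\varphi_z$. At a stage $t\ge2$, for $z\in Z_c$, the copy $z^a$ with $a\equiv c+t\pmod2$ lies and her twin follows $\varphi_z$. The lying copy sends:

- the same message as her twin on each channel whose audience meets $V$;
- an independent uniform number in $[0,1)$ on the private channel to each member of $Z_{1-c}$;
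- a fixed message on every other channel.

The members of $V$ receive the same messages and see the same actions in both worlds. So the process is well defined, and $r$ has a single history. Each world has at most $k$ liars per stage, and none at stage $1$. It remains to show that the liars of each world can produce their messages from their own information.

*Step 2: what a liar needs to know.* Fix $a$ and put $b=1-a$. Let $h_v^\tau$ and $\hat h_v^\tau$ be the histories of $v^a$ and $v^b$ through stage $\tau$. They are empty for $\tau\le0$. Let $\omega$ collect all randomness used by the copies $v^b$, except that used by $Z$ at stage $1$.

Call a message *shared* if it is sent by $V$, by $Z$ at stage $1$, or by $Z$ to an audience that meets $V$. Shared messages are identical in the two worlds. For $v\in U\cup Z$ we have:

> (D) The history $\hat h_v^\tau$ is determined by $\omega$, by the histories $\hat h^{\tau-1}$ of $v$ and of her neighbors outside $V$, and by the shared messages that $v$ sends or receives at $\tau$.

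If $v\in Z$, these shared messages appear in $h_v^\tau$. If $v\in U$, they appear in the histories $h_y^\tau$ of her neighbors $y\in Z$. By induction, all the histories $\hat h^\tau$ are determined by $\omega$ and $(h_y^\tau)_{y\in Z}$.

Now let $z\in Z_c$. Her neighbors in $Z$ belong to $Z_{1-c}$, and her neighbors in $U$ have no other neighbor in $Z_c$. Applying (D) twice, we find that $\hat h_z^{t-1}$ is determined by
$$
\omega,\qquad h_z^{t-1},\qquad (h_y^{t-2})_{y\in Z_{1-c}},\qquad (h_y^{t-3})_{y\in Z_c}.\tag{3}
$$
If $z^a$ lies at $t$, these data therefore determine the messages of her twin at $t$.

*Step 3: passing on this information.* Give the liars, as their common random variable, $\omega$ and a family of independent uniform pads in $[0,1)$. Fix a Borel injection of private histories into $[0,1)$. When $z\in Z_c$ lies at $t$, she privately sends each member of $Z_{1-c}$ the code of $h_z^{t-1}$ plus a fresh pad, modulo $1$.

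The two sides lie alternately from stage $2$ on. So a liar $z\in Z_c$ at stage $t$ has received $(h_y^{t-2})_{y\in Z_{1-c}}$ at stage $t-1$, unless these histories are empty. They contain the private messages sent by $Z_c$ at stage $t-2$, which encode $(h_y^{t-3})_{y\in Z_c}$, unless those are empty. She thus knows all of (3) and can compute her twin's messages.

Each padded message is a fresh pad plus a quantity determined earlier. The padded messages are therefore independent, uniform, and independent of the randomness other than the pads, just like the numbers in Step 1. All other messages are the same functions of these numbers and of the other randomness as in Step 1. Hence this $k$-disturbance generates exactly the law of world $a$.

The history of $r$ consequently has the same law under the two action sequences. Under one of them, she guesses the first action of $s$ wrongly with probability at least $1/2$. ∎
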